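# How Many Policies Does the Welfare Frontier Need? Tight Bounds for $p$-Mean Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy in multi-objective reinforcement learning is often judged by the generalized $p$-mean of the returns of its $N$ stakeholders, although the appropriate $p$ is rarely known. An $\alpha$-approximate portfolio contains a near-optimal policy for every $p\le 1$. Let $\kappa$ be the condition number of the rewards and let $\rho=\ln\kappa/\ln(1/\alpha)$. Kim et al. (2025) construct a portfolio of size $O(\rho)$ with $\widetilde O(\rho\ln\kappa\ln\ln N)$ calls to a policy optimization oracle. We determine both quantities up to absolute constants. For all $N\ge2$ and $\rho\ge2$, the worst-case portfolio size is $\Theta(\min\{\rho,\sqrt{\rho\ln N}\})$, and the worst-case oracle complexity is larger by a factor $\Theta(\ln\ln(16+\ln N/\rho))$. Our algorithm is deterministic, handles both standard aggregation rules, and tolerates approximate oracles. The lower bound holds against randomized algorithms. When welfare is computed from expected returns and all randomized policies are allowed, we also show that $O(1+\ln N/\ln(1/\alpha))$ policies and calls suffice, regardless of $\kappa$.

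## 1 Introduction

This paper concerns reinforcement learning (RL) problems in which one policy must serve several stakeholders, each with their own reward function. A common way to combine their returns is the generalized $p$-mean, which ranges from the minimum ($p=-\infty$) through the geometric mean ($p=0$) to the average ($p=1$).

Fixing $p$ is a value judgment, and a decision-maker may wish to see its consequences first. Kim et al. (2025) therefore proposed computing a *portfolio*: a short list of policies such that, for each $p\le1$, one of them attains an $\alpha$ fraction of the optimal welfare. A portfolio has two costs. Its size is the number of policies someone has to inspect, and its oracle complexity is the number of RL problems solved to produce it.

Suppose that rewards lie in $[L,U]$, and write

$$\kappa=\frac UL,\qquad \rho=\frac{\ln\kappa}{\ln(1/\alpha)}.$$

Theorem 4.1 of Kim et al. (2025) gives size $O(\rho)$ and oracle complexity $\widetilde O(\rho\ln\kappa\ln\ln N)$. Its proof spends $O\big(\ln\frac{\kappa\ln N}{\ln(1/\alpha)}\big)$ calls per policy. To our knowledge, these are the best previous guarantees, and no matching lower bounds were known. We show that the correct rates are

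$$S(N,\rho)=\min\Big\{\rho,\sqrt{\rho\ln N}\Big\},\qquad Q(N,\rho)=S(N,\rho)\cdot\ln\ln\Big(16+\frac{\ln N}{\rho}\Big).$$

### 1.1 Summary of Contributions

1. We give an algorithm, MultiscalePortfolio, that returns $O(S(N,\rho))$ policies after $O(Q(N,\rho))$ oracle calls (Theorem 4.1). For fixed $N$, both costs are $O(\sqrt\rho)$, the square root of the earlier size bound.

2. We prove that both bounds are optimal for every $N\ge2$ and $\rho\ge2$ (Theorem 4.2). In particular, for fixed $\rho\geq 2$, the number of calls required grows as $\Theta(\ln\ln\ln N)$.

3. For scalarized expected returns with a convex set of achievable returns, we remove the dependence on $\kappa$ entirely. We prove a matching lower bound for a wide range of $\alpha$ (Theorem 4.3).

| Setting | Portfolio size | Oracle calls |
|---|---|---|
| Kim et al. (2025) | $O(\rho)$ | $\widetilde O(\rho\ln\kappa\ln\ln N)$ |
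| This paper, $\rho\ge\ln N$ | $\Theta(\sqrt{\rho\ln N})$ | $\Theta(\sqrt{\rho\ln N})$ |
| This paper, $\rho\le\ln N$ | $\Theta(\rho)$ | $\Theta\big(\rho\ln\ln(16+\ln N/\rho)\big)$ |

### 1.2 Example

Consider a health program that serves one remote community and $N-1$ accessible ones. Plan $d\in[1/2,1]$ gives reward $\kappa^{(1-d)/3}$ to the remote community and $\kappa^{(1+2d)/3}$ to each of the others. For $p<0$, the best plan is $d=\ln(2N-2)/(|p|\ln\kappa)$ whenever this value is feasible.

Missing that plan by $\xi$ reduces the logarithm of the welfare by an amount of order $\min\{\xi^2\ln N,\xi\}\ln\kappa$. Small errors thus have a quadratic cost, and larger errors a linear one. Equating the loss with $\ln(1/\alpha)$ gives a spacing of order $1/S(N,\rho)$ between plans. Our results show that, up to constants, no instance needs a larger portfolio than this one.

## 2 Related Work

**Portfolios in MORL.** We use the multi-objective RL (MORL) model and the oracle of Kim et al. (2025). Their line search relies on monotonicity in $p$ and a uniform bound on the first derivative. We keep two of their ideas: truncating the range of $p$, and charging policies to increases in the optimal welfare. Kim et al. (2026) treat linear scalarizations for language model alignment. They skip oracle calls when coverage can be certified, for example by convexity, and they prune afterwards. Our algorithm does both as well. Their guarantees concern weight vectors and do not cover $p$-means.

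**Portfolios in Optimization.** Portfolios for fairness objectives grew out of work on simultaneous approximation (Goel and Meyerson, 2006; Golovin et al., 2008). Gupta et al. (2025) obtain $(1+\varepsilon)$-approximate portfolios of size $O(\ln N/\varepsilon)$ for minimization objectives that interpolate monotonically between the sum and the maximum. That bound uses the fact that these two extremes are within a factor $N$ of each other. The optimal egalitarian and utilitarian welfare can be arbitrarily far apart, even over a convex set, so Theorem 4.3 needs a different argument.

**Parametric Optimization.** The sandwich algorithm approximates a univariate convex function to error $\varepsilon$ with $O(\varepsilon^{-1/2})$ evaluations (Burkard et al., 1991; Rote, 1992). Giesen et al. (2012) prove that this rate is tight for concavely parameterized problems. Lemma A.2 below adapts the sandwich argument, and we do not claim that idea as new. Log-welfare is neither convex nor concave in $p$. Our task is to find how far it is from convex at each scale and to show that the resulting costs are unavoidable. Daskalakis et al. (2016) study a related gap between solution size and oracle calls for convex Pareto curves.

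## 3 Preliminaries

### 3.1 Multi-Objective Reinforcement Learning

Let $\mathcal M$ be a Markov decision process (MDP) with finitely many states and actions, a fixed initial state, horizon $H$, and reward functions $R_1,\dots,R_N$. All rewards lie in $[L,U]$ with $L>0$, and $\kappa=U/L$ is the *condition number*. A trajectory $\tau$ has a vector of total rewards $\mathbf G(\tau)\in[HL,HU]^N$. The set $\Pi$ of feasible policies is arbitrary, except that we assume the maxima below are attained.

### 3.2 Social Welfare Function

For $\mathbf x\in\mathbb R^N_{>0}$, let $f(\mathbf x,p)=(\frac1N\sum_i x_i^p)^{1/p}$, extended by continuity to $p=0$ and $p=-\infty$. For $p\le1$, this function is concave and positively homogeneous in $\mathbf x$ (Bullen, 2003). The two aggregation rules are

$$v^{(1)}(\pi,p)=\mathbb E_{\tau\sim\pi}\,f(\mathbf G(\tau),p),\qquad v^{(2)}(\pi,p)=f\big(\mathbb E_{\tau\sim\pi}\mathbf G(\tau),p\big).$$

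They are called expected scalarized returns (ESR) and scalarized expected returns (SER), respectively. We fix either rule, drop the superscript, and put $v_*(p)=\max_{\pi\in\Pi}v(\pi,p)$.

### 3.3 Portfolios and Normalization

**Definition 3.1** (Kim et al., 2025). A set $\Pi'\subseteq\Pi$ is an *$\alpha$-approximate portfolio* if every $p\in[-\infty,1]$ has some $\pi\in\Pi'$ with $v(\pi,p)\ge\alpha v_*(p)$.

One policy suffices if $N=1$ or $\rho\le1$, so we assume $N\ge2$ and $\rho\ge1$. We use the notation

$$D=\ln\kappa,\qquad \eta=1/\rho,\qquad \lambda=2+\ln N,\qquad \omega(s)=\min\{s,\lambda^2/s\}.$$

We rescale the parameter to $\theta=Dp$ and define, for nonempty $P\subseteq\Pi$,

$$h_\pi(\theta)=\frac1D\ln\frac{v(\pi,\theta/D)}{HL},\qquad w_P(\theta)=\sup_{\pi\in P}h_\pi(\theta),\qquad w=w_\Pi .$$

A finite set $P$ is an $\alpha$-approximate portfolio exactly when $w_P\ge w-\eta$ on $[-\infty,D]$.

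## 4 Portfolio Algorithms

For $\beta\in(0,1]$, a *$\beta$-approximate oracle* takes $p\in[-\infty,1]$ and returns $\pi\in\Pi$ with $v(\pi,p)\ge\beta v_*(p)$. The oracle is *exact* if $\beta=1$. A call "at $\theta$" means a call with $p=\theta/D$. As in Kim et al. (2025), evaluating an already returned policy at another parameter does not count as a call.

### 4.1 Algorithm MultiscalePortfolio

The algorithm bisects intervals until a computable gap certifies that they are covered. For a pool $P$ of policies and a number $B\ge0$, the two gaps are

$$\operatorname{gap}^{1}_P[a,b]=2\big(w_P(b)-w_P(a)\big),$$

$$\operatorname{gap}^{2,B}_P[a,b]=w_P(a)+w_P(b)-2w_P\Big(\frac{a+b}2\Big)+\frac{B(b-a)^2}4 .$$

> **Algorithm 1: MultiscalePortfolio**
>
> Intersect each interval below with $(-\infty,D]$, and skip it if the result is empty.
>
> 1. Call the oracle at $-\lambda\rho$, and also at $\lambda\rho$ if $\lambda\rho\le D$. Put the answers in $\Pi'$.
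> 2. Add Refine$([-1,1],\operatorname{gap}^{2,1})$ to $\Pi'$.
> 3. For each $s\in\{1,2,4,\dots\}$ with $s\le\lambda\rho$ and $\omega(s)\le\rho$, and each $I\in\{[s,2s],[-2s,-s]\}$, add Refine$(I,\operatorname{gap}^{2,B})$ to $\Pi'$, where $B=4\omega(s)/s^2$.
> 4. If $\rho<\lambda$, then for each $I\in\{[\rho,2\lambda^2/\rho],[-2\lambda^2/\rho,-\rho]\}$:
>    - Compute $P=$ Refine$(I,\operatorname{gap}^1)$.
>    - Group the points $\theta$ queried in this run by the value of $\lfloor2\rho\,w_P(\theta)\rfloor$.
>    - For each group, add to $\Pi'$ a policy of $P$ that attains $w_P$ at the group's leftmost point.
> 5. Return $\Pi'$.

> **Algorithm 2: Refine$(I,\operatorname{gap})$**
>
> 1. Let $P$ consist of the oracle's answers at the endpoints of $I$, and let $\mathcal I=\{I\}$.
> 2. In rounds $k=0,1,\dots$, until $\mathcal I$ is empty:
>    - *Retire* from $\mathcal I$ every $[a,b]$ with $\operatorname{gap}_P[a,b]\le\eta$.
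>    - *Split* each remaining interval at its midpoint, call the oracle there, and add the answer to $P$. Use the arithmetic midpoint for $\operatorname{gap}^{2,B}$ and the geometric midpoint $\operatorname{sgn}(a)\sqrt{ab}$ for $\operatorname{gap}^1$.
> 3. Return $P$.

**Theorem 4.1.** *For every MDP, every feasible set $\Pi$, and either aggregation rule, MultiscalePortfolio with a $\beta$-approximate oracle returns an $\alpha\beta$-approximate portfolio $\Pi'$. Moreover, with absolute implied constants:*

1. *The portfolio has size*
$$|\Pi'|=O\Big(\min\big\{\rho,\sqrt{\rho\ln N}\big\}\Big).$$
2. *The number of oracle calls is*
$$O\Big(\min\big\{\rho,\sqrt{\rho\ln N}\big\}\cdot\ln\ln\Big(16+\frac{\ln N}\rho\Big)\Big).$$

The algorithm does not need to know $\beta$. We outline the argument here and prove the theorem in Appendix A.1.

**Curvature at each scale.** When $|\theta|\approx s$, every $h_\pi$ has second derivative at least $-O(\omega(s)/s^2)$. Adding one common quadratic therefore makes all the $h_\pi$ convex, and hence also their maximum. A sandwich argument then covers this scale with $O(\sqrt{\rho\,\omega(s)})$ calls. These costs decay geometrically on both sides of $s=\lambda$, so summing over scales loses only a constant.

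**Oracle complexity.** On scales with $\omega(s)>\rho$, we use monotonicity instead. These scales form two intervals of logarithmic length $T=O(1+\ln(\lambda/\rho))$. Since $w_P$ rises by at most 1 in total, at most $2\rho$ intervals are split in any round. The first $\log_2\rho$ rounds together cost $O(\rho)$, and only $O(\ln(2+T))$ rounds follow them.

### 4.2 Matching Lower Bounds

An *oracle algorithm* knows $N,L,U,\alpha$ and learns about the instance only through the oracle. Each answer may come with the policy's full return distribution. The algorithm outputs a subset of the answers it has received. Algorithm 1 and both portfolio algorithms of Kim et al. (2025) are of this kind.

**Theorem 4.2.** *Fix $N\ge2$, any $\kappa$ and $\alpha$ with $\rho\ge2$, and either aggregation rule.*

1. *There is an instance in which every $\alpha$-approximate portfolio has size at least $S(N,\rho)/128$.*
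2. *Suppose that a possibly randomized oracle algorithm, given an exact oracle, returns an $\alpha$-approximate portfolio with probability at least $2/3$ on every instance. Then it makes $\Omega(Q(N,\rho))$ calls in the worst case, with no restriction on the size of its output.*

*The instances have one state and horizon one, and $\Pi$ is the set of deterministic policies.*

Part 1 discretizes the example of Section 1.2. For Part 2, we hide $\Theta(\rho)$ indispensable policies, each in one of $\Theta(\ln(\ln N/\rho))$ positions. Every query has at most three possible answers across the whole family of instances, so it reveals only a constant number of bits. The proof is in Appendix A.2.

### 4.3 Removing the Condition Number

Under SER, only the set $\mathcal C=\{\mathbb E_{\tau\sim\pi}\mathbf G(\tau):\pi\in\Pi\}$ matters. If $\Pi$ is the set of all randomized policies, then $\mathcal C$ is a linear image of the polytope of occupancy measures (Puterman, 1994). Convexity gives a guarantee that Theorem 4.2 rules out for general $\Pi$.

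**Theorem 4.3.** *Consider SER, and write $\varepsilon=\ln(1/\alpha)$.*

1. *If $\mathcal C$ is convex and compact, an $\alpha$-approximate portfolio can be computed with at most $3+7\ln N/\varepsilon$ calls to an exact oracle. Its size obeys the same bound.*
2. *For every $N\ge2$ and $\alpha\in[2/3,1)$, there is an MDP, with $\Pi$ the set of all randomized policies, in which every $\alpha$-approximate portfolio has size $\Omega\big(\ln N/(\varepsilon+N^{-1/2})\big)$.*

Thus $\Theta(\ln N/\varepsilon)$ is the best bound independent of $\kappa$ when $N^{-1/2}\le\varepsilon\le\ln(3/2)$. The algorithm sweeps outward from $p=0$ and uses first-order optimality to certify how far the current policy remains good. Appendix A.3 describes and analyzes it.

## 5 Conclusion

We determined the worst-case size and oracle complexity of $p$-mean portfolios, jointly in $N$, $\kappa$ and $\alpha$, for arbitrary feasible sets. For convex return sets under SER, we also showed that the condition number can be eliminated. The exact joint dependence on all three parameters in that special case remains open. Our results are theoretical: we have not optimized the constants or run experiments.

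## Impact Statement

Smaller portfolios reduce the training and review needed to compare notions of fairness. The guarantees apply to $p$-means of the modeled rewards. They do not establish that those rewards reflect the interests of the people affected.

## A Omitted Proofs

### A.1 Proof of Theorem 4.1

Put $\delta=\ln(1/\beta)/D$. Once $\theta$ has been queried and the answer added to $P$, we have $w_P(\theta)\ge w(\theta)-\delta$. We begin with derivative bounds that depend on the scale.

**Lemma A.1.** *Under either aggregation rule, each $h_\pi$ takes values in $[0,1]$, is smooth on $\mathbb R$, and is continuous at $-\infty$. It satisfies $0\le h_\pi'\le1$ and $h_\pi''\ge-1$. For $s=|\theta|\ge1$,*

$$h'_\pi(\theta)\le\min\Big\{\frac1s,\frac{\ln N}{s^2}\Big\}\le\frac{\omega(s)}s,\qquad h''_\pi(\theta)\ge-\frac{4\omega(s)}{s^2}.$$

*Proof.* For $X\in[0,1]^N$, define

$$K(\theta)=\ln\Big(\frac1N\sum_ie^{\theta X_i}\Big),\qquad \mu_X(\theta)=\frac{K(\theta)}\theta=\int_0^1K'(t\theta)\,dt .$$

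We first prove the claims for $\mu=\mu_X$, which tends to $\min_iX_i$ at $-\infty$. Let $q$ be the distribution with $q_i\propto e^{\theta X_i}$. Then $K'$, $K''$ and $K'''$ are the mean, variance and third central moment of $X$ under $q$. Hence $K',K''\in[0,1]$ and $|K'''|\le1$. The integral formula gives $\mu,\mu'\in[0,1]$ and $|\mu''|\le1$.

Differentiating $\theta\mu=K$ gives

$$\theta\mu'=K'-\mu,\qquad \theta\mu''=K''-2\mu'.\tag{1}$$

The first identity yields $\mu'\le1/s$. Since $\ln(Nq_i)=\theta X_i-K$, it also yields, for every $\theta$,

$$\theta^2\mu'=\theta K'-K=\sum_iq_i\ln(Nq_i)\le\ln N.\tag{2}$$

Next we use the standard estimate

$$\theta^2K''=\operatorname{Var}_q(\ln q)\le\sum_iq_i\ln^2q_i\le2\lambda^2 .$$

For the last step, the terms with $q_i\ge e^{-\lambda}$ contribute at most $\lambda^2$ in total. Every other term is at most $\lambda^2e^{-\lambda}\le\lambda^2/N$, because $y^2e^{-y}$ decreases for $y\ge2$.

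Since $\omega(s)/s=\min\{1,\lambda^2/s^2\}$, we obtain $K''\le2\omega(s)/s$ and $\mu'\le\omega(s)/s$. By (1), $|\mu''|\le4\omega(s)/s^2$.

Under SER, $h_\pi=\mu_X$ with $X_i=D^{-1}\ln(\mathbb E[G_i]/(HL))$. Under ESR,

$$h_\pi=\frac1D\ln\mathbb E_\tau\, e^{D\mu_{X(\tau)}},\qquad X_i(\tau)=\frac1D\ln\frac{G_i(\tau)}{HL},$$

where the expectation is a finite sum. Reweight the trajectories in proportion to $e^{D\mu_{X(\tau)}(\theta)}$, and mark the resulting mean and variance with a tilde. Then

$$h_\pi'=\widetilde{\mathbb E}\,\mu',\qquad h_\pi''=\widetilde{\mathbb E}\,\mu''+D\,\widetilde{\operatorname{Var}}(\mu')\ge\widetilde{\mathbb E}\,\mu''.$$

All the stated bounds therefore carry over. ∎

The next two lemmas analyze Refine for the two gaps.

**Lemma A.2.** *Suppose that $0\le h_\pi'\le A$ and $h''_\pi\ge-B$ on a compact interval $I\subset(-\infty,D]$ for all $\pi\in\Pi$. Put $V=A|I|+B|I|^2$. Then Refine$(I,\operatorname{gap}^{2,B})$ makes at most $2+3\sqrt{\rho V}$ calls, and its output satisfies $w_P\ge w-\eta-\delta$ on $I$.*

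*Proof.* Let $\theta_0$ be the left endpoint of $I$ and let $W_P(\theta)=w_P(\theta)+B(\theta-\theta_0)^2/2$. For every nonempty $P\subseteq\Pi$, this is a supremum of convex functions with slopes in $[0,A+B|I|]$. It is therefore convex with slopes in the same range. Moreover,

$$\operatorname{gap}^{2,B}_P[a,b]=W_P(a)+W_P(b)-2W_P\big(\tfrac{a+b}2\big).$$

Suppose that $[a,b]$ is retired when the pool is $P$, and let $c$ be the chord of $W_P$ over $[a,b]$. Both endpoints have been queried and $W_\Pi$ is convex, so $W_\Pi\le c+\delta$ on $[a,b]$. The function $c-W_P$ is concave and vanishes at $a$ and $b$. Its maximum is thus at most twice its value at the midpoint, and twice that value is the gap. Hence $w-w_P\le\delta+\eta$ on $[a,b]$. This remains true as the pool grows.

Let $n_k\le2^k$ be the number of splits in round $k$. By convexity,

$$\operatorname{gap}^{2,B}_P[a,b]\le\frac{b-a}2\big(W_P'(b-)-W_P'(a+)\big).$$

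The intervals of round $k$ have length $2^{-k}|I|$ and disjoint interiors, and all are tested with the same pool. Their gaps therefore sum to at most $2^{-k}V/2$. With $x=\sqrt{\rho V/2}$, this gives $n_k\le\min\{2^k,x^22^{-k}\}$. So the procedure terminates, and

$$\sum_kn_k\le\sum_{2^k\le x}2^k+\sum_{2^k>x}x^22^{-k}\le4x\le3\sqrt{\rho V}.\qquad∎$$

**Lemma A.3.** *Let $I\subset(-\infty,D]$ be a compact interval on which $|\theta|\ge1$, and let $T$ be its length in the coordinate $\ln|\theta|$. Then Refine$(I,\operatorname{gap}^1)$ makes $O(\rho\ln(2+T))$ calls. The selection in Step 4 keeps at most $2\rho+1$ policies, whose upper envelope is at least $w-\eta-\delta$ on $I$.*

*Proof.* By Lemma A.1, each $w_P$ is nondecreasing in $\theta$, takes values in $[0,1]$, and is 1-Lipschitz in $\ln|\theta|$ on $I$. An interval is split only if $w_P$ rises by more than $\eta/2$ across it. Thus round $k$ has at most $\min\{2^k,2\rho\}$ splits, and it has none once $2^k\ge2\rho T$. The rounds with $2^k\le2\rho$ contribute at most $4\rho$ splits in total. At most $1+\log_2\max\{1,T\}$ further rounds contain a split. This proves the bound on calls.

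There are at most $2\rho+1$ groups. Let $P$ be the final pool and take $\theta\in I$. This point lies in an interval $[a,b]$ that was retired with some pool $P'\subseteq P$. Let $a'\le a$ be the leftmost point in the group of $a$, and let $\pi$ be the policy kept for that group. Then

$$h_\pi(\theta)\ge w_P(a')\ge w_P(a)-\frac\eta2\ge w_{P'}(a)-\frac\eta2\ge w_{P'}(b)-\eta\ge w(\theta)-\eta-\delta .\qquad∎$$

*Proof of Theorem 4.1.*

**Correctness.** We must show that $w_{\Pi'}\ge w-\eta-\delta$ on $[-\infty,D]$. Put $Z=\lambda\rho$. By Lemma A.1, each $h_\pi$ varies by at most $\ln N/Z\le\eta$ on each of $[-\infty,-Z]$ and $[Z,\infty)$, and so does $w$. If $\theta\le-Z$, the answer $\pi$ at $-Z$ satisfies

$$h_\pi(\theta)\ge h_\pi(-Z)-\eta\ge w(-Z)-\eta-\delta\ge w(\theta)-\eta-\delta.$$

If $Z\le\theta\le D$, the answer $\pi$ at $Z$ satisfies $h_\pi(\theta)\ge w(Z)-\delta\ge w(\theta)-\eta-\delta$. For $|\theta|\le1$, Lemma A.2 applies with $A=B=1$ and $V\le6$.

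Every remaining $\theta$ satisfies $s\le|\theta|\le2s$ for some $s\in\{1,2,4,\dots\}$ with $s\le Z$. There are two cases.

- If $\omega(s)\le\rho$, Step 3 covers $\theta$. Indeed, $\omega(s)/s$ and $\omega(s)/s^2$ are nonincreasing, so Lemma A.2 applies with $A=\omega(s)/s$, $B=4\omega(s)/s^2$ and $V\le5\omega(s)$.
- If $\omega(s)>\rho$, then $\rho<s<\lambda^2/\rho$. Hence $\rho<\lambda$, and Step 4 covers $\theta$ by Lemma A.3.

**Size bound.** Steps 1 and 2 make $O(\sqrt\rho)$ calls. For $1\le s\le\lambda\rho$ we have $\rho\,\omega(s)\ge1$, so each run in Step 3 makes at most

$$2+3\sqrt{5\rho\,\omega(s)}\le9\sqrt{\rho\,\omega(s)}$$

calls. The values $\omega(s)$ used in that step form at most two geometric sequences, with ratio $2$ for $s\le\lambda$ and ratio $1/2$ for $s>\lambda$. Every term is at most $\min\{\rho,\lambda\}$. Therefore $\sum_s\sqrt{\omega(s)}\le7\sqrt{\min\{\rho,\lambda\}}$.

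Since $\lambda\le4\ln N$, Steps 1–3 contribute $O(S(N,\rho))$ calls and policies. Step 4 contributes at most $4\rho+2$ policies. It runs only if $\rho<\lambda$, and then $\rho\le2S(N,\rho)$.

**Oracle complexity.** Only the calls of Step 4 remain to be counted. Its intervals have $T\le\ln(2\lambda^2/\rho^2)$. By Lemma A.3, it makes $O(\rho\ln\ln(16+\ln N/\rho))=O(Q(N,\rho))$ calls. ∎

### A.2 Proof of Theorem 4.2

A finite set of vectors $X\in[0,1]^N$ defines an MDP with one state and $H=1$. It has one action for each vector, and that action pays $\kappa^{X_i}$ to stakeholder $i$. We take $L=1$ and $U=\kappa$, and we identify each deterministic policy with its vector. The two aggregation rules then coincide, and for $s>0$,

$$h_X(-s)=-\frac1s\ln\Big(\frac1N\sum_ie^{-sX_i}\Big).\tag{3}$$

**Size bound.** Let $z=\ln(2N-2)\ge\ln N$ and

$$X^d=\Big(\frac{1-d}3,\frac{1+2d}3,\dots,\frac{1+2d}3\Big),\qquad d\in[1/2,1].$$

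Substituting $N-1=e^z/2$ into (3) gives

$$h_{X^d}(-s)=c(s)-\frac{\psi(sd-z)}s,\qquad \psi(u)=\ln\Big(\tfrac23e^{u/3}+\tfrac13e^{-2u/3}\Big),$$

where $c(s)$ does not depend on $d$. We have $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(u)=2e^u/(1+2e^u)^2$ is positive everywhere and at least $1/8$ on $[-1,1]$. Hence $\psi(u)\ge\min\{u^2,|u|\}/16$ for all $u$.

Set $\xi=\max\{64/\rho,\ 8/\sqrt{\rho z}\}$. Take as actions the vectors $X^d$ with $d\in\{1/2,1/2+\xi,1/2+2\xi,\dots\}\cap[1/2,1]$. There are at least $1/(2\xi)\ge S(N,\rho)/128$ of them.

Fix such a $d$ and let $s=z/d\in[z,2z]$. Every other action $d'$ has $|sd'-z|\ge z\xi$, so

$$h_{X^d}(-s)-h_{X^{d'}}(-s)\ge\frac{\min\{z\xi^2,\xi\}}{32}\ge2\eta .$$

Every portfolio must therefore contain all the actions. This proves Part 1.

**Oracle complexity.** Let $M=\lfloor\frac1{10}\ln(\ln N/\rho)\rfloor$. If $M<2$, then $Q(N,\rho)=O(S(N,\rho))$. Part 1 then suffices, because each output policy costs a call. So assume $M\ge2$ and put

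$$J=\lfloor\rho/2\rfloor,\qquad \Delta=\frac3{4J}\ge\frac{3\eta}2,\qquad \gamma=\frac\Delta{4M}\le\frac\Delta8<\frac18 .$$

*The actions.* There are $J$ blocks of $M$ actions each, followed by one terminal action. For $n=jM+i$ with $0\le j<J$ and $0\le i<M$, define

$$y_n=1-j\Delta-i\gamma,\qquad c_n=\frac2\gamma(1+10\Delta)^n,\qquad s_n=\frac{c_n}{y_n},\qquad n^+=(j+1)M .$$

Action $n$ has $\lceil Ne^{-c_n}\rceil$ coordinates equal to $0$ and all others equal to $y_n$. The terminal action $JM$ has all coordinates equal to $y_{JM}=1/4$, and we set $s_{JM}=\infty$. The sequence $y_n$ drops by at least $\gamma$ at each step, and $s_n$ increases from $s_0=2/\gamma$. Write $h_n$ for the normalized value of action $n$.

For $n<JM$,

$$c_n\le\frac{32JM}3e^{7.5M}\le6\rho Me^{7.5M}\le\rho e^{10M}\le\ln N .$$

The fraction $r$ of zero coordinates thus lies in $[e^{-c_n},2e^{-c_n}]$. It follows that $r+(1-r)e^{-sy_n}$ lies between $\max\{e^{-c_n},e^{-sy_n}\}$ and three times that number. For $s\ge s_0$ we have $(\ln3)/s<\gamma$, so (3) gives

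$$\min\{y_n,c_n/s\}-\gamma<h_n(-s)\le\min\{y_n,c_n/s\}.$$

Together with monotonicity, this has two consequences.

**(a)** For $n\le JM$, we have $h_n\le y_n$ everywhere and $h_n(\theta)>y_n-\gamma$ for $\theta\ge-s_n$. At such $\theta$, action $n$ is strictly better than every later action.

**(b)** For $n'<n<JM$ and $\theta\le-s_n$,

$$h_{n'}(\theta)\le\frac{c_{n'}}{s_n}\le\frac{y_n}{1+10\Delta}\le y_{n^+}-\gamma.$$

The last inequality uses $y_{n^+}-\gamma\ge1/8$, which gives

$$(1+10\Delta)(y_{n^+}-\gamma)\ge y_{n^+}-\gamma+\tfrac54\Delta\ge y_{n^+}+\Delta\ge y_n.$$

*The instances.* For $\sigma\in\{0,\dots,M-1\}^J$, instance $\sigma$ contains the terminal action and, from each block $j$, the actions $jM,\dots,jM+\sigma_j$. In particular, action $0$ and all actions $n^+$ are always present.

*A portfolio determines $\sigma$.* Let $n=jM+\sigma_j$ and $\theta=-s_n$. By (a) and (b), every other available action has value at most $y_{n^+}$ at $\theta$. On the other hand,

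$$h_n(\theta)-y_{n^+}>\Delta-(\sigma_j+1)\gamma\ge\tfrac34\Delta>\eta .$$

So a portfolio contains the last available action of every block. No set of actions is a portfolio for two different instances.

*Each query has at most three possible answers.* If $\theta\ge-s_0$, the unique optimum is action $0$, by (a). If $\theta=-\infty$, it is the terminal action.

Otherwise $\theta=-s$ with $s_n<s\le s_{n+1}$, for an index $n<JM$ that depends only on the query. By (a) and (b), action $n^+$ is strictly better than all actions before $n$ and all actions after $n^+$. If $n+1$ is available, it is strictly better than all later actions. If it is unavailable, so is every action strictly between $n$ and $n^+$. In every instance, the answer therefore belongs to $\{n,n+1,n^+\}$.

*Counting.* Suppose the algorithm makes at most $t$ calls. With its random choices fixed, it has at most $3^t$ possible outputs, so it succeeds on at most $3^t$ of the $M^J$ instances. Averaging over the random choices gives $3^t\ge\frac23M^J$. Since $M^J\ge2$ and $J\ge\rho/4$,

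$$t=\Omega(J\ln M)=\Omega\Big(\rho\ln\ln\Big(16+\frac{\ln N}\rho\Big)\Big)=\Omega(Q(N,\rho)).\qquad∎$$

### A.3 Proof of Theorem 4.3

**Upper bound for $|p|\ge1/2$.** Rescaling (2) gives $0\le\frac d{dp}\ln f(\mathbf x,p)\le\ln N/p^2$. Divide $[-\infty,-1/2]$ and $[1/2,1]$ into cells across which $1/p$ changes by at most $\varepsilon/\ln N$. This takes at most $2+3\ln N/\varepsilon$ cells. Call the oracle at the right endpoint $b$ of each cell. For every $p$ in that cell, the answer $\pi$ satisfies

$$v(\pi,p)\ge\alpha v(\pi,b)=\alpha v_*(b)\ge\alpha v_*(p).$$

**Upper bound for $|p|\le1/2$.** We call the oracle at $0$ and sweep once to the right and once to the left. Let $a$ be the current parameter and $\mathbf x\in\mathcal C$ the optimal vector returned there. Put $x_\circ=\max_ix_i$ in the rightward sweep and $x_\circ=\min_ix_i$ in the leftward sweep. Define

$$Z(p)=\sum_i(x_i/x_\circ)^p.$$

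Each summand is nonincreasing in the direction of the sweep, and $1\le Z\le N$ along it.

Since $\mathcal C$ is convex, first-order optimality at $a$ gives the generalized proportional fairness inequality (cf. Mo and Walrand, 2000):

$$\sum_i\Big(\frac{x_i}{x_\circ}\Big)^a\frac{y_i}{x_i}\le Z(a)\qquad\text{for all }\mathbf y\in\mathcal C.\tag{4}$$

For $p$ beyond $a$ in the sweep and any $\mathbf y\in\mathcal C$, concavity and homogeneity give

$$f(\mathbf y,p)\le\nabla_{\mathbf x}f(\mathbf x,p)\cdot\mathbf y=\frac{f(\mathbf x,p)}{Z(p)}\sum_i\Big(\frac{x_i}{x_\circ}\Big)^p\frac{y_i}{x_i}\le\frac{Z(a)}{Z(p)}f(\mathbf x,p).$$

Thus $\mathbf x$ is $\alpha$-approximate as long as $Z(p)\ge\alpha Z(a)$. We make the next call at the first $b$ beyond $a$ with $Z(b)=\alpha Z(a)$. If there is no such $b$ with $|b|\le1/2$, the current policy covers the rest of the sweep and we stop.

To count the steps, we use the potential $\Psi(p)=N(v_*(p)/\nu)^p$, with a constant $\nu>0$ chosen for each sweep. It satisfies $\Psi(0)=N$ and $\Psi(a)=(x_\circ/\nu)^aZ(a)$.

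*Rightward sweep.* Let $\nu$ be the largest coordinate of any point of $\mathcal C$. Then $\Psi\ge1$ and $x_\circ\le\nu$. Using $v_*(b)\le f(\mathbf x,b)/\alpha$ and $a<b\le1/2$,

$$\Psi(b)\le\alpha^{-b}(x_\circ/\nu)^bZ(b)\le\sqrt\alpha\,\Psi(a).$$

This sweep has at most $2\ln N/\varepsilon$ steps.

*Leftward sweep.* Let $\nu=v_*(-\infty)/N$. Apply (4) to an egalitarian optimum $\mathbf y$, keeping only a term with $x_i=x_\circ$. This gives $v_*(-\infty)/x_\circ\le N$. Hence $\nu\le x_\circ\le N\nu$, and $\Psi\ge N^{-1/2}$ at every queried point. Since $b<a\le0$ and $v_*(b)\ge f(\mathbf x,b)$,

$$\Psi(b)\le(x_\circ/\nu)^bZ(b)\le\alpha\Psi(a).$$

This sweep has at most $\frac32\ln N/\varepsilon$ steps.

Adding the grid, the call at $0$ and the two sweeps gives at most $3+7\ln N/\varepsilon$ calls. This proves Part 1.

**Lower bound.** Fix $N$ and let $t\ge2$ be a parameter that will tend to infinity. Put $m_i=\exp(t^{2i})$. Take one state, $H=1$ and $N$ actions, where action $j$ pays $m_i(\mathbf 1[i=j]+1/t)$ to stakeholder $i$. A randomized policy is a probability vector $\mathbf u$, and its expected returns are $x_i=m_i(u_i+1/t)$.

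For $k\in\{1,\dots,N\}$, let $p_k=-t^{-2k-1}$. Let $q$ be the distribution with $q_i\propto m_i^{p_k}=\exp(-t^{2(i-k)-1})$. Then $q_i=\mathbf 1[i\le k]/k+O_N(1/t)$. Put $Y_i=\ln(u_i+1/t)$, so that $|Y_i|\le\ln t$. Uniformly in $\mathbf u$,

$$\ln\frac{f(\mathbf x,p_k)}{f(\mathbf m,p_k)}=\frac1{p_k}\ln\sum_iq_ie^{p_kY_i}=\sum_iq_iY_i+O(|p_k|\ln^2t)=\frac1k\sum_{i\le k}Y_i+o(1).$$

Hence $f(\mathbf x,p_k)/f(\mathbf m,p_k)$ converges uniformly on the simplex to $\Gamma_k(\mathbf u)=(u_1\cdots u_k)^{1/k}$, whose maximum is $1/k$.

Say that $\mathbf u$ *serves* $k$ if $k\Gamma_k(\mathbf u)\ge\alpha$. Let $n$ be the limit inferior, as $t\to\infty$, of the minimum portfolio size. It is finite by Part 1. By uniform convergence and compactness of the simplex, there are $n$ probability vectors that together serve every $k$. It remains to bound $n$ from below.

Let $\mathbf e_k$ be the unit vector whose first $k$ coordinates equal $k^{-1/2}$. If $\mathbf u$ serves $k$, the AM–GM inequality gives

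$$\langle\sqrt{\mathbf u},\mathbf e_k\rangle\ge\sqrt{k\Gamma_k(\mathbf u)}\ge\sqrt\alpha.$$

If $\mathbf u$ serves both $k$ and $k'\ge k$, the Cauchy–Schwarz inequality then gives

$$4\alpha\le\|\mathbf e_k+\mathbf e_{k'}\|^2=2+2\sqrt{k/k'}.$$

For $\alpha\ge2/3$ we have $2\alpha-1\ge\alpha^3$, so $\ln(k'/k)\le6\varepsilon$.

Give each integer $k\in[\sqrt N,N]$ the weight $1/k$. The total weight is $\Omega(\ln N)$, while the integers served by a single vector have weight at most $N^{-1/2}+6\varepsilon$. Therefore $n=\Omega(\ln N/(\varepsilon+N^{-1/2}))$, and every sufficiently large $t$ gives the MDP required in Part 2. ∎
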